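\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Pass}{\mathrm{Pass}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat w}
\newcommand{\gh}{\widehat g}
\newcommand{\Sh}{\widehat S}

\title{A Free Lunch in RLVR Costs $K^2$ Rollouts:\\
The Training Price of Removing the pass@$k$ Crossover}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A model trained by reinforcement learning with verifiable rewards (RLVR) often
beats its base model with one sample and loses to it with many. How much training
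does it take to remove this crossover? In Liu's shared-strategy model, some
instances admit a free lunch: an update that raises pass@1 and hurts no prompt.
Training has to find such an update from rollouts, and we determine the cost.
Suppose a free lunch exists that multiplies no base probability by more than $C$.
Collecting its gain to within $\eps$, while losing at most $\eps$ at every budget
$k\le K$, takes $\Theta(CK^2/\eps^3)$ rollouts in the worst case. The bounds match
up to absolute constants and do not involve the number of prompts or strategies.
The lower bound holds for every adaptive algorithm. The upper bound is a
primal-dual policy-gradient method that learns any pass@$k$ curve attainable
under the same bound $C$. It rests on a compression theorem: $O(K/\eps)$ random
strategies, suitably reweighted, reproduce the curve of a policy up to budget $K$.
We also construct one instance with a free lunch on which the exponential tilt is
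overtaken at a bounded budget however long it runs, while the best algorithm using
$n$ rollouts is overtaken at $k=\sqrt n$, up to logarithmic factors.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The pass@$k$ curve of an RLVR model often starts above that of its base model and
ends below it \cite{yue,yang}. One reading is that RLVR buys accuracy by giving up
coverage \cite{yue}. Another is that longer and better training closes the gap
\cite{prorl}.

Liu \cite{liu} studies this dispute in a model where a policy is a distribution
over strategies shared by all prompts. Given the table of success probabilities,
Stiemke's lemma decides whether some update raises pass@1 and hurts no prompt. If
each strategy is the only solver of some prompt, none does. This leaves open the
part of the dispute that concerns training. A large model may well have redundant
strategies, and hence a free lunch, but the trainer is not given the table. It
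sees one noisy entry per rollout.

We show that the trade-off survives even when a free lunch exists, and we find how
many rollouts are needed to escape it. Protecting the curve to accuracy $\eps$ up
to budget $K$ costs
\begin{equation}
\label{eq:law}
\underbrace{K/\eps}_{\text{strategies to keep}}
\;\times\;
\underbrace{C}_{\text{candidates for each}}
\;\times\;
\underbrace{K/\eps^2}_{\text{rollouts to judge one}}
\;=\;\frac{CK^2}{\eps^3}
\end{equation}
rollouts, up to absolute constants (Theorem \ref{thm:rate}). Here $C$ measures how
well the base covers the improving policy. At fixed accuracy, doubling the
protected range of budgets takes four times the training.

\paragraph{Contributions.}
\begin{itemize}
\item \textbf{No free lunch for a learner (Theorem \ref{thm:lower}).} There are
instances with a free lunch on which every algorithm must pay for pass@1 with
pass@$k$ at a constant rate, until its rollouts are quadratic in $k$.
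\item \textbf{A matching algorithm (Theorem \ref{thm:upper}).} Any curve attained
by a covered policy can be learned at the cost \eqref{eq:law}, on every instance.
\item \textbf{The receding crossover (Theorem \ref{thm:recede}).} On one instance,
longer tilting never moves the crossover past a constant. The best algorithm moves
it to about $\sqrt n$ and no further.
\item \textbf{Curve compression (Theorem \ref{thm:compress}).} Reweighting $B$
random strategies reproduces a whole curve with error $O(K/B)$. Equal weights can
have error of order $\sqrt{K/B}$.
\end{itemize}
All results concern the model, and we report no experiments. Complete proofs are
in the appendix.

\section{Model and results}
\label{sec:model}

\paragraph{Setup.}
We use the model of \cite{liu}, but none of its theorems. An \emph{instance}
consists of a distribution $\D$ on finitely many prompts, finitely many
strategies, a base policy $w_0$, and a table $Q=(q_{xj})$. The entry
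$q_{xj}\in[0,1]$ is the probability that strategy $j$ solves prompt $x$. A policy
$w$ is a distribution on strategies, and
\[
p_x(w)=\sum_j w_jq_{xj},\qquad
\Pass_k(w)=\E_{x\sim\D}\big[1-(1-p_x(w))^k\big].
\]
Each $\Pass_k$ is concave in $w$. The fitness of strategy $j$ is
$f_j=\E_xq_{xj}$. The idealized RLVR update of \cite{liu} is the \emph{tilt}
$w_{\tau,j}\propto w_{0,j}e^{\tau f_j}$, with $\tau\ge0$.

\paragraph{Learners.}
A \emph{rollout} selects a pair $(x,j)$ and returns an independent
$\mathrm{Bernoulli}(q_{xj})$ reward. An \emph{$n$-rollout learner} knows $\D$ and
$w_0$, makes at most $n$ rollouts, and outputs any policy $\wh$. It may randomize,
choose each pair adaptively, and use unlimited computation. This covers every
advantage rule, curriculum, replay scheme and diversity bonus within the model.
In our lower bounds $Q$ is random, and the learner also knows its law.

\paragraph{Comparison objects.}
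Let $\Delta_k(w)=\Pass_k(w)-\Pass_k(w_0)$. The \emph{gain} of $w$ is
$\Delta_1(w)$. Its \emph{price up to $K$} is $\max_{k\le K}(-\Delta_k(w))_+$. A
\emph{free lunch of size $g$} is a policy with gain at least $g$ and
$p_x(w)\ge p_x(w_0)$ for every $x$. It has zero price at all budgets.

\subsection{Assumptions}

A policy is \emph{$C$-covered} if $w_j\le Cw_{0,j}$ for all $j$. For example, the
tilt $w_\tau$ is $e^\tau$-covered. Some such condition is needed, since otherwise
the only useful strategy could be hidden among arbitrarily many useless ones. The
learner is given $C$ and the desired differences $d_1,\dots,d_K\in[-1,1]$.

\begin{assumption}[Covered target]
\label{ass:cover}
Some unknown $C$-covered policy $w^\star$ has $\Delta_k(w^\star)\ge d_k$ for all
$k\le K$.
\end{assumption}

A $C$-covered free lunch of size $g$ satisfies this with $d=(g,0,\dots,0)$. The
assumption is weaker, because it lets individual prompts regress.

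\subsection{Statements}

Let $n^\star(K,C,\eps)$ be the least $n$ for which an $n$-rollout learner, given
$g$, has the following guarantee. On every instance with a $C$-covered free lunch
of size $g$, with probability at least $2/3$, its output has gain at least
$g-\eps$ and price at most $\eps$ up to $K$.

\begin{theorem}[The rollout price]
\label{thm:rate}
There are absolute constants $c,A,\eps_0>0$ such that, for all $K\ge12$, $C\ge2$
and $0<\eps\le\eps_0$,
\[
c\,\frac{CK^2}{\eps^3}\;\le\;n^\star(K,C,\eps)\;\le\;A\,\frac{CK^2}{\eps^3}.
\]
\end{theorem}

Both halves hold in a stronger form.

\begin{theorem}[No free lunch for a learner]
\label{thm:lower}
Let $k\ge12$, $C\ge2$, $0<\delta\le1/1200$ and $n\ge0$. There are a rate
$\kappa\in[23,30]$, depending only on $k$, and a random instance with
$q_{xj}\in\{0,1\}$ such that the following hold.
\begin{enumerate}
\item[(a)] \emph{(The lunch exists.)} With probability at least $0.99$ there is a
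$C$-covered free lunch of size $\delta/16$.
\item[(b)] \emph{(Every learner pays.)} Every $n$-rollout learner satisfies
\begin{equation}
\label{eq:exchange}
\E\big(\Delta_1(\wh)+\kappa\,\Delta_k(\wh)\big)_+
\;\le\;100\Big(\frac{\delta^2}{k}+\frac{n\delta^4}{Ck^2}\Big).
\end{equation}
\end{enumerate}
\end{theorem}

\begin{theorem}[Every covered curve can be learned]
\label{thm:upper}
Let $K\ge1$, $C\ge1$ and $0<\eps\le1$. Under Assumption \ref{ass:cover}, the
learner of Section \ref{sec:alg} makes $O(CK^2/\eps^3)$ rollouts. With probability
at least $0.9$, its output has $\Delta_k(\wh)\ge d_k-\eps$ for all $k\le K$
simultaneously.
\end{theorem}

\begin{theorem}[The receding crossover]
\label{thm:recede}
There are absolute constants $A,n_0$ with the following property. For every
$n_{\max}$ there are a random instance and an event $\mathcal G$ of probability
at least $0.99$ such that, for all $n_0\le n\le n_{\max}$:
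\begin{enumerate}
\item[(a)] \emph{(The lunch exists.)} On $\mathcal G$ there is a $2$-covered free
lunch of size $1/8$.
\item[(b)] \emph{(The tilt crosses early.)} On $\mathcal G$, every tilt with gain
at least $1/10$ has $\Delta_k(w_\tau)<0$ for some $k\le A$.
\item[(c)] \emph{(Every learner crosses.)} There is $k\le A\sqrt n\log n$ such
that every $n$-rollout learner has
$\Pr[\Delta_1(\wh)\ge1/10\text{ and }\Delta_k(\wh)\ge0]\le0.1$.
\item[(d)] \emph{(One learner crosses late.)} On $\mathcal G$, with probability at
least $0.9$, the learner of Theorem \ref{thm:upper} uses at most $n$ rollouts,
gains at least $1/10$, and has $\Delta_k(\wh)>0$ for all
$k\le\sqrt n/(A\log^3n)$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Curve compression]
\label{thm:compress}
Fix any instance, any policy $w$, and $K,B\ge1$. Draw $J_1,\dots,J_B$
independently from $w$. There are weights $v_i\in[\frac1{3B},\frac3B]$, depending
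on the draw and summing to one, such that the policy $v=\sum_iv_i\delta_{J_i}$
satisfies
\[
\E\max_{k\le K}\big|\Pass_k(v)-\Pass_k(w)\big|\;\le\;2\cdot10^4\,\frac KB .
\]
\end{theorem}

\paragraph{What the theorems add.}
The obstruction in \cite{liu} is that no harmless update exists. Theorem
\ref{thm:lower} gives an obstruction that remains when one does exist, and Theorem
\ref{thm:upper} shows that no covered instance is harder. The theorems also
separate measuring the price from avoiding it. A pass@$k$ curve is the
distribution function of the time of the first success, so $O(K/\eps^2)$ rollouts
measure it up to $K$, by the Dvoretzky--Kiefer--Wolfowitz inequality. Avoiding the
price can cost $CK/\eps$ times that amount.

\section{The rollout price}
\label{sec:price}

This section explains the three factors in \eqref{eq:law} and defines the learner.

\subsection{Why every learner pays}

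Half of the prompt mass is easy and is solved by one \emph{shortcut} strategy. The
other half is hard. Each of many \emph{explorer} strategies solves a random set of
hard prompts, of density about $1/k$. One explorer in $C$ is better than the rest
by a factor of about $1+\delta$. Using only the better explorers frees mass of
order $\delta$ for the shortcut at no cost to any prompt. This is the free lunch.

An explorer succeeds about once in $k$ rollouts, so judging it takes about
$k/\delta^2$ rollouts. Finding a single good explorer is not enough. A policy
spread over $m$ explorers wastes a fraction of order $k/m$ of its $k$ draws on
repeats, which cancels the advantage unless $m\gtrsim k/\delta$.

The proof makes this count valid for adaptive learners and arbitrary outputs. It
charges each weight $w_j$ a loss of order $w_j\min(1,kw_j)$ for repeats, and it
bounds the total movement of the learner's posterior. Inequality
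\eqref{eq:exchange} results: pass@1 must be bought with pass@$k$, apart from a
term for lucky guesses and a term for what the rollouts revealed.

\subsection{A learner that attains the rate}
\label{sec:alg}

Set $\eta=10^{-6}\eps$, $B=\lceil K/\eta\rceil$, $m=\lceil30CB\rceil$ and
$T=\lceil m/\eta^2\rceil$. Draw a \emph{pool} of $m$ strategies independently from
$w_0$, treating repeats as distinct members. Let
\[
\psi(z)=(1+z)\log(1+z)-z\log z .
\]
In each round $t=1,\dots,T$, do the following.
\begin{enumerate}
\item \emph{Choose a policy and weights on budgets.} Let $u_t$ maximize
$\eta\sum_{s<t}\inner u{\gh_s}+\sum_i\psi(mu_i)$ over distributions $u$ on the
pool. Put $v_t=(1-4\eta)u_t+4\eta\mathbf 1/m$. Let $\lambda_t$ be the distribution
on $\{1,\dots,K\}$ with $\lambda_{t,k}\propto\exp(-\eta\sum_{s<t}\Sh_{s,k})$.
\item \emph{Roll out.} Draw $x\sim\D$. Make $K$ rollouts on $x$ with strategies
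drawn independently from $v_t$, and let $\nu_1,\nu_2$ be the positions of the
first two successes. Make $K$ more from $w_0$, with first success at $\nu_0$.
Missing successes have position $\infty$.
\item \emph{Assign credit.} If pool member $I$ produced the success at $\nu_1$, set
\[
\gh_t=\frac{\mathbf e_I}{v_{t,I}}\sum_{k\le K:\ \nu_1\le k<\nu_2}\lambda_{t,k},
\]
where $\mathbf e_I$ is the coordinate vector. If $\nu_1=\infty$, set $\gh_t=0$. In
both cases set $\Sh_{t,k}=\mathbf 1\{\nu_1\le k\}-\mathbf 1\{\nu_0\le k\}-d_k$.
\end{enumerate}
Output $\wh=\frac1T\sum_tv_t$. The learner makes $2KT=O(CK^2/\eps^3)$ rollouts.

A budget that falls behind its target receives more weight. A strategy is rewarded
at the budgets for which it was the only success. The regularizer behaves like
entropy below mass $1/m$ and like a logarithmic barrier above it, which keeps
logarithms out of the rate.

\subsection{Why a small pool suffices}

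The pool contains, undetectably, a sample of size $B$ from $w^\star$. Equal weights
on that sample are too crude. If a $1/K$ fraction of strategies solves everything
and the rest solve nothing, their pass@$K$ fluctuates by order $\sqrt{K/B}$. That
error would lead to the rate $\eps^{-4}$.

Theorem \ref{thm:compress} cancels the first-order error at all budgets at once,
without inflating the second-order error. Its proof dualizes the choice of weights
and introduces random signs. It then observes the signed sum through Laplace
noise. The observation nearly determines the sum while revealing little about any
one sign, so the posterior means of the signs give a small correction that cancels
the sum.

\section{One instance, two readings}
\label{sec:readings}

Theorem \ref{thm:lower} tunes its instance to one budget. Theorem \ref{thm:recede}
uses a ladder of difficulties, so that the same instance serves for every training
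length. Each level has its own hidden set of skilled explorers. Consider a level
where the base succeeds with probability about $1/k$. After $n$ rollouts a learner
has seen about $n/k$ successes there at most. Each reveals one explorer, which
covers about a $1/k$ fraction of the level. The revealed explorers therefore cover
a fraction of about $n/k^2$, ignoring logarithms.

Both readings from Section \ref{sec:intro} are correct about this instance. Every
learner with a substantial gain is overtaken by the base, and for the tilt this
happens at a bounded budget. Yet a suitable algorithm, trained long enough, stays
ahead on any fixed window of budgets. Observing a crossover thus does not show
that the model lacks a harmless update.

\paragraph{Scope.}
The upper bound holds on every instance satisfying Assumption \ref{ass:cover}. Its
output is supported on the pool and need not be $C$-covered. The lower bounds are
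worst-case statements. In their instances, what one explorer solves says nothing
about another, and a network that generalizes across strategies may do better. Our
constants are large and unoptimized, so the results give a scaling law and no
numerical forecast for a language model. The logarithmic factors in Theorem
\ref{thm:recede}(c,d) do not match.

\section{Related work}
\label{sec:related}

\paragraph{The crossover.}
Yue et al.\ \cite{yue} reported the reversal, and ProRL \cite{prorl} reported gains
at large budgets from prolonged training. Yang \cite{yang} gives statistical tests
for crossovers, and Zhou \cite{zhou} diagnoses them. The shared-strategy model,
the free lunch and the price are due to Liu \cite{liu}.

\paragraph{Training for pass@$k$.}
Rewarding the only success in a group is the leave-one-out gradient of Tang et
al.\ \cite{tang}; see also \cite{walder}. MaxRL \cite{maxrl} optimizes a fixed
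harmonic mixture of budgets. Barakat et al.\ \cite{barakat} characterize when the
gradients of pass@1 and pass@$k$ conflict. Coverage of the improved policy by the
base is a standard hypothesis in post-training theory \cite{foster}.

\paragraph{Bandits and coverage.}
The closest statistical problem is finding many good arms in a reservoir
\cite{ren}, whose cost is also a product of a count, a rarity and a testing cost.
There the count is prescribed and the arms are valued separately. Here the count
$K/\eps$ has to be derived, and the value of a strategy depends on the others.
Best-of-$K$ bandits \cite{simchowitz} seek the best subset of a fixed finite set
of arms, at a single budget.

\paragraph{Mathematical tools.}
We solve the constrained problem by playing two no-regret algorithms against each
other \cite{freund}. Logarithmic barriers and hybrid regularizers are established
tools for bandits \cite{weiluo,bubeck}. Reweighting or thinning a random sample to
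match population means is studied in \cite{deville,hayakawa,dwivedi}. Our
calibration lemma uses offset symmetrization \cite{liang}, contraction with an
additive term \cite{meir}, and the Laplace mechanism \cite{dwork}.

\section{Concurrent work}
\label{sec:concurrent}

\paragraph{Coverage from sampled rows.}
Kehne \cite{kehne} gives sample bounds of order $k\log M/\eps^2$ for additive
maximum $k$-coverage with $M$ sets. A sample there corresponds to an entire row of
$Q$, whereas a rollout reveals one entry.

\paragraph{Objectives and samplers.}
Matrenok et al.\ \cite{matrenok} express regularized pass@$k$ optimization as
prompt-adaptive reward scaling. Mahajan et al.\ \cite{mahajan} train $k$ policies
and sample once from each. We keep independent sampling from one policy.

\paragraph{Summary.}
To our knowledge, no earlier work determines the number of rollouts needed to
raise pass@1 while preserving the pass@$k$ curve.

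\appendix
\section*{Appendix: proofs}

We write $\mathcal H$ for the transcript of a learner, including its internal
randomness, so that $\wh$ is a function of $\mathcal H$. In both lower-bound
instances, $w_{\mathrm s}$ is the mass of the shortcut and $j$ ranges over the
explorers.

\section{Proof of Theorem \ref{thm:rate} (the rollout price)}

The upper bound is Theorem \ref{thm:upper} with $d=(g,0,\dots,0)$.

For the lower bound, let $\eps\le10^{-7}$. Apply Theorem \ref{thm:lower} with
$k=K$ and $\delta=1000\eps$, and give the learner $g=62\eps\le\delta/16$. A learner
with the required guarantee succeeds on the random instance with probability at
least $0.66$. When it succeeds,
$\Delta_1+\kappa\Delta_K\ge61\eps-30\eps=31\eps$. Hence \eqref{eq:exchange} gives
\[
20\eps\le\frac{10^8\eps^2}{K}+\frac{10^{14}\,n\eps^4}{CK^2}.
\]
The first term on the right is at most $10\eps$, so
$n\ge10^{-13}CK^2/\eps^3$. $\square$

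\section{Proof of Theorem \ref{thm:lower} (no free lunch for a learner)}

\paragraph{The instance.}
Put $a=1/(24k)$, $\rho=1/C$ and $\mu(t)=a(1+\delta(t-\rho))$. For $t\in[0,1]$ we
have $\mu(t)\in[a/2,3a/2]$. There is one easy prompt of mass $1/2$, and there are
$N$ hard prompts of mass $1/(2N)$ each. The shortcut has base mass $1/2$ and solves
only the easy prompt. There are $N$ explorers of base mass $1/(2N)$ each, and they
all fail the easy prompt.

Draw independent types $\theta_j\sim\mathrm{Bernoulli}(\rho)$. Given the types,
draw independent entries $q_{xj}\sim\mathrm{Bernoulli}(\mu(\theta_j))$ for hard
$x$. We take $N$ large with all other parameters fixed.

\paragraph{(a) The lunch exists.}
Let $w^\star$ give mass $1/2+\delta/8$ to the shortcut and spread the rest
uniformly on $\{j:\theta_j=1\}$. The fraction of such explorers tends to $\rho$ in
probability, so their ratio to the base tends to $(1-\delta/4)C<C$. The ratio for
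the shortcut is below $2$.

By Hoeffding's inequality and a union bound, the following limits hold in
probability, uniformly over hard $x$:
\[
p_x(w_0)\to\frac a2,\qquad
p_x(w^\star)\to\frac{1-\delta/4}{2}\,\mu(1)
\ge\frac a2\Big(1-\frac\delta4\Big)\Big(1+\frac\delta2\Big)>\frac a2 .
\]
So with probability tending to one, every prompt improves. The easy prompt alone
contributes $\delta/16$ to the gain. $\square$

\medskip
Part (b) needs two lemmas. Write $P(w)=\sum_jw_j\min(1,kw_j)$.

\begin{lemma}[Cost of repeats]
\label{lem:repeat}
Let $Z_j$ be independent Bernoulli variables with means $\mu_j\in[a/2,3a/2]$. Let
$w_j\ge0$ with $\sum_jw_j\le1$, and put $p=\sum_jw_jZ_j$. Then
\[
\E(1-p)^k\ge(1-\E p)^k+P(w)/6144 .
\]
\end{lemma}

\begin{proof}
Let $F(t)=(1-t)^k$. It is convex on $[0,1]$, and $F''\ge k^2/4$ on $[0,1/(2k)]$.
Replace the $Z_j$ by their means one at a time. At step $j$, let $W$ be the current
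sum of the other terms. Put $y=W+\mu_jw_j$ and $h=(1-\mu_j)w_j\ge w_j/2$.

Given $W$, the replacement lowers the mean of $F$ by the expected gap between $F$
and its tangent at $y$. This gap is nonnegative, and the outcome $Z_j=1$ alone
contributes
\[
\mu_j\int_0^h(h-t)F''(y+t)\,dt .
\]
Since $\E W\le3a/2$, we have $W\le3a$ with probability at least $1/2$. In that case
$y\le1/(4k)$, and the integral is at least
\[
\frac{k^2}4\cdot\frac h2\min\Big(h,\frac1{4k}\Big)
\ge\frac{kw_j\min(1,kw_j)}{64}.
\]
Use $\mu_j\ge1/(48k)$ and sum over $j$.
\end{proof}

\begin{lemma}[Movement of the posterior]
\label{lem:info}
Given $\mathcal H$, the types are independent. Their conditional means $\pi_j$
satisfy $\E\sum_j(\pi_j-\rho)^2\le n\delta^2/(6Ck)$.
\end{lemma}

\begin{proof}
The prior and the likelihood both factor over columns, which gives independence.
Let $\Psi(t)=t/\rho-1-\log(t/\rho)$. Since $\Psi(\rho)=0$ and
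$\Psi'(t)=(t-\rho)/(\rho t)$, we have $\Psi(t)\ge(t-\rho)^2/(2\rho)$ on $(0,1]$.

The posterior changes only when a new hard entry of some explorer $j$ is read, and
then only $\pi_j$ changes. The reward is $1$ with probability $\mu(\pi_j)$. Bayes'
rule multiplies $\pi_j$ by $\mu(1)/\mu(\pi_j)$ after a success and by
$(1-\mu(1))/(1-\mu(\pi_j))$ after a failure. As $\pi_j$ is a martingale, the
expected increase of $\Psi(\pi_j)$ is the Bernoulli divergence
\[
\mathrm{kl}\big(\mu(\pi_j)\,\|\,\mu(1)\big)
\le\frac{(a\delta)^2}{\mu(1)(1-\mu(1))}\le2a\delta^2 .
\]
Therefore $\E\sum_j(\pi_j-\rho)^2\le2\rho\cdot2a\delta^2n=n\delta^2/(6Ck)$.
\end{proof}

\paragraph{(b) Every learner pays.}
Write $w=\wh$, $u=w_{\mathrm s}-1/2$ and $I=\delta\sum_jw_j(\theta_j-\rho)$. Given
$\theta$ and $\mathcal H$, at least $N-n$ hard rows are unread and still have
independent $\mathrm{Bernoulli}(\mu(\theta_j))$ entries. On such a row $p_x(w)$ has
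conditional mean $a(1/2-u+I)$.

For large $N$, the average pass rate over hard prompts is within
$n/N+(N-n)^{-1/2}$ in $L^1$ of its conditional mean on an unread row. Also
$p_x(w_0)\to a/2$. Below, $o(1)$ denotes errors that vanish in $L^1$ as
$N\to\infty$, uniformly over learners.

Bound $1-(1-p)^k$ by its tangent at $1/2$ on the easy prompt. On the hard prompts,
use Lemma \ref{lem:repeat} and then the tangent at $a/2$. This gives
\begin{align*}
2\Delta_1&=u+a(I-u)+o(1),\\
2\Delta_k&\le b\,u+s(I-u)-P(w)/6144+o(1),
\end{align*}
where $b=k2^{1-k}\le0.006$ and $s=ka(1-a/2)^{k-1}\in[\frac1{25},\frac1{24}]$.

The choice $\kappa=(1-a)/(s-b)\in[23,30]$ eliminates $u$. Since $a+\kappa s\le2$,
\begin{equation}
\label{eq:elim}
(\Delta_1+\kappa\Delta_k)_+\le\big(I-P(w)/600\big)_++o(1).
\end{equation}
An explorer with $kw_j\ge1$ contributes at most $w_j(\delta-1/600)\le0$ to
$I-P(w)/600$, so we may drop it. Sums now run over the other explorers. Put
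\[
V=\sum_jw_j^2,\qquad I_1=\delta\sum_jw_j(\pi_j-\rho),\qquad
I_2=\delta\sum_jw_j(\theta_j-\pi_j).
\]
If $V=0$ nothing remains. Otherwise Cauchy--Schwarz gives
$I_1^2\le\delta^2V\sum_j(\pi_j-\rho)^2$, and conditional independence gives
$\E[I_2^2\mid\mathcal H]\le\delta^2V/4$. Apply $(z-t)_+\le z^2/(4t)$ with
$t=kV/1200$ to each of $I_1$ and $I_2$. By Lemma \ref{lem:info},
\[
\E\big(I-P(w)/600\big)_+
\le\frac{300\delta^2}{k}\Big(\frac{n\delta^2}{6Ck}+\frac14\Big)
=\frac{50\,n\delta^4}{Ck^2}+\frac{75\,\delta^2}{k}.
\]
For large $N$ the error in \eqref{eq:elim} has mean at most $25\delta^2/k$, which
proves \eqref{eq:exchange}. $\square$

\section{Proof of Theorem \ref{thm:upper} (every covered curve can be learned)}

Write $S_k(v)=\Delta_k(v)-d_k$, a concave function of $v$. We use
$\eta\le1/8$ and $K\le m\le\eta^2T$ throughout.

\paragraph{The pool contains a good policy.}
For the analysis, extend the pool to an infinite independent sequence. Accept each
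draw $j$ with probability $w^\star_j/(Cw_{0,j})$. The accepted draws are
independent with law $w^\star$, and the $B$th has expected position $CB$. It lies
in the pool with probability at least $29/30$.

Apply Theorem \ref{thm:compress} and Markov's inequality to the first $B$ accepted
draws. With probability at least $28/30$, some distribution $v^\star$ on the pool
satisfies
\begin{equation}
\label{eq:pool}
\max_iv^\star_i\le3\eta,\qquad S_k(v^\star)\ge-\eps_1\quad(k\le K),
\qquad\text{where }\eps_1=6\cdot10^5\eta .
\end{equation}
Condition on such a pool and fix $v^\star$.

\paragraph{The estimates are unbiased.}
Given the past, $\Sh_{t,k}$ has mean $S_k(v_t)$. The event $\nu_1\le k<\nu_2$ says
that exactly one of the first $k$ rollouts succeeded. This happens with $I=i$ with
probability
\[
v_{t,i}\,k\,\E_x\big[q_{xi}(1-p_x(v_t))^{k-1}\big]=v_{t,i}\,\partial_iS_k(v_t).
\]
So $\gh_t$ has conditional mean $g_t=\sum_k\lambda_{t,k}\nabla S_k(v_t)$. Also
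$0\le\gh_{t,I}\le1/v_{t,I}$, which gives
\begin{equation}
\label{eq:sizes}
\inner{v_t}{\gh_t}\le1,\qquad\inner{u_t}{\gh_t}\le2,\qquad
\inner{u_t+\mathbf 1/m}{\gh_t}\le\frac1{4\eta},\qquad\inner{v^\star}{\gh_t}\le m .
\end{equation}

\paragraph{Regret of the policy.}
Let $H(u)=\sum_i\psi(mu_i)$, and let $D$ be the Bregman divergence of $-H$. We have
$-\psi''(z)=1/(z(1+z))$, and $0\le H\le m\psi(1)\le2m$ on the simplex. Since
$\psi'(0+)=\infty$, each $u_t$ is interior.

Put $\Phi_t(u)=\sum_{s\le t}\inner u{\gh_s}+H(u)/\eta$. Optimality of $u_t$ gives
$\Phi_{t-1}(u)=\Phi_{t-1}(u_t)-D(u,u_t)/\eta$ on the simplex. Hence
\[
\max\Phi_t-\max\Phi_{t-1}=\inner{u_t}{\gh_t}+r_t,\qquad
r_t=\max_u\big\{\inner{u-u_t}{\gh_t}-D(u,u_t)/\eta\big\}.
\]
If $\gh_t=0$ then $r_t=0$. Otherwise keep only coordinate $I$ of $D$, and put
$z=mu_{t,I}$ and $y=\gh_{t,I}/m$. What remains is a concave function of $mu_I$ with
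slope $y\ge0$ at $z$. On $[z,2z]$ we have $-\psi''\ge1/(4z(1+z))$. The slope at
$2z$ is therefore at most $y-1/(4\eta(1+z))$, which is nonpositive by
\eqref{eq:sizes}. So the maximum lies in $[z,2z]$, and
\[
r_t\le\max_{h}\Big\{yh-\frac{h^2}{8\eta z(1+z)}\Big\}
=2\eta\,\inner{u_t}{\gh_t}\,\inner{u_t+\mathbf 1/m}{\gh_t}
\le8\eta+4\eta\inner{\mathbf 1/m}{\gh_t}.
\]
Let $U=\sum_t\inner{\mathbf 1/m}{\gh_t}$. Summing over $t$, every distribution $u$
satisfies
\[
\sum_t\inner{u-u_t}{\gh_t}\le2m/\eta+8\eta T+4\eta U\le10\eta T+4\eta U .
\]
Taking $u=\mathbf 1/m$ gives $U\le2T+1.25T+U/2$, so $U\le6.5T$. The right side
above is then at most $36\eta T$. Since $v_t\ge(1-4\eta)u_t$, on every sample path
\begin{equation}
\label{eq:regret}
\sum_t\inner{v^\star-v_t}{\gh_t}\le44\eta T,\qquad
\sum_t\inner{v^\star}{\gh_t}\le7T .
\end{equation}

\paragraph{Regret of the weights on budgets.}
For $K$ experts with losses in an interval of length $4$, exponential weights has
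regret at most $\log K/\eta+2\eta T$ \cite[Theorem 2.2, rescaled]{cbl}. Thus
\begin{equation}
\label{eq:dual}
\sum_t\inner{\lambda_t}{\Sh_t}\le\min_k\sum_t\Sh_{t,k}+3\eta T .
\end{equation}

\paragraph{Sampling errors.}
Define
\begin{align*}
E_1&=\max_k\Big|\sum_t\big(\Sh_{t,k}-S_k(v_t)\big)\Big|,&
E_2&=\Big|\sum_t\inner{\lambda_t}{\Sh_t-S(v_t)}\Big|,\\
E_3&=\Big|\sum_t\inner{v_t}{\gh_t-g_t}\Big|,&
E_4&=\Big|\sum_t\inner{v^\star}{\gh_t-g_t}\Big|.
\end{align*}
All these sums are martingales. In the first three, each increment has conditional
range of length at most $2$. The sub-Gaussian maximal inequality gives
$\E E_1\le\sqrt{2T\log(2K)}\le2\eta T$, and second moments give
$\E E_2,\E E_3\le\sqrt T\le\eta T$. By \eqref{eq:sizes} and \eqref{eq:regret},
$\E E_4^2\le\E\sum_t\inner{v^\star}{\gh_t}^2\le7mT$, so $\E E_4\le3\eta T$.

\paragraph{Conclusion.}
Concavity and \eqref{eq:pool} give
$\inner{\lambda_t}{S(v_t)}\ge-\eps_1-\inner{v^\star-v_t}{g_t}$. Using concavity
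again, then \eqref{eq:dual} and \eqref{eq:regret},
\begin{align*}
T\min_kS_k(\wh)\ge\min_k\sum_tS_k(v_t)
&\ge\sum_t\inner{\lambda_t}{S(v_t)}-3\eta T-E_1-E_2\\
&\ge-\eps_1T-47\eta T-(E_1+E_2+E_3+E_4).
\end{align*}
By Markov's inequality, the last bracket is at most $210\eta T$ with probability at
least $29/30$. So with total probability at least $0.9$ we have
$\min_kS_k(\wh)\ge-\eps_1-257\eta\ge-\eps$. $\square$

\section{Proof of Theorem \ref{thm:recede} (the receding crossover)}

\paragraph{The instance.}
Let $R=10^7$. For levels $l=1,\dots,L$, put
\[
a_l=R^{-l},\qquad D_l=\frac1{2l(l+1)},\qquad\beta_l=\frac{D_l}2 .
\]
The ratio $a_l/\beta_l$ decreases in $l$ and is at most $8/R$. There is an easy
prompt of mass $1/2$. Level $l$ has $N$ equally likely prompts of total mass $D_l$.
The remaining mass is on a prompt that no strategy solves.

The shortcut has base mass $1/2$ and solves only the easy prompt. There are $N$
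explorers of base mass $1/(2N)$ each, and they fail the easy prompt. Draw
independent $\theta_{jl}\sim\mathrm{Bernoulli}(\beta_l)$, and call $j$
\emph{skilled} at level $l$ if $\theta_{jl}=1$. Given these, draw independent
entries $q_{xj}\sim\mathrm{Bernoulli}(\theta_{jl}a_l/\beta_l)$ for $x$ in level $l$.

Choose $L$ with $n_{\max}a_L^2/\beta_L\le10^{-4}$. Let $\mathcal G$ be the event
that:
\begin{enumerate}
\item[(i)] at most a quarter of the explorers are skilled at some level;
\item[(ii)] $p_x(w_0)\in[0.49a_l,0.51a_l]$ for every $l$ and every $x$ in level $l$;
\item[(iii)] each explorer $j$ solves at most a fraction
$1.01\,\theta_{jl}a_l/\beta_l$ of each level $l$.
\end{enumerate}
Since $\sum_l\beta_l<1/4$, Hoeffding's inequality and a union bound give
$\Pr[\mathcal G]\ge0.99$ for large $N$.

Two facts hold on $\mathcal G$. First, (iii) gives $f_j\le2.02/(R-1)\le10^{-3}$ for
every explorer. Hence $\Delta_1(w)\le w_{\mathrm s}/2+10^{-3}-1/4$, and
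\begin{equation}
\label{eq:shortcut}
\Delta_1(w)\ge1/10\quad\Longrightarrow\quad w_{\mathrm s}\ge2/3 .
\end{equation}
Second, at $k=R^l$ the base passes each prompt of level $l$ with probability at
least $1-e^{-0.49}>0.38$.

\paragraph{(a) The lunch exists.}
Double the mass of every explorer that is skilled at some level. Remove the other
explorers, and give the remaining mass to the shortcut. By (i), this policy
$w^\star$ has $w^\star_{\mathrm s}\ge3/4$. It is $2$-covered, doubles $p_x$ on every
level, and gains at least $1/8$. $\square$

\paragraph{(b) The tilt crosses early.}
Let $y=e^{\tau/2}$. The normalizer of the tilt is at least $(y+1)/2$, so the
shortcut has mass at most $y/(y+1)$. Then \eqref{eq:shortcut} forces $y\ge2$. The
mass of each explorer is multiplied by at most $2y^{0.002}/(y+1)\le0.67$, so no
level improves.

At $k=R$, each prompt of level $1$ is passed with probability at most
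$0.67\cdot0.51<0.35$. Hence $\Delta_R(w_\tau)\le2^{-R}-0.03D_1<0$. $\square$

\paragraph{(c) Every learner crosses.}
Let $l\le L$ be the least level with $na_l^2/\beta_l\le10^{-4}$, and put $k=R^l$.
If $l>1$, minimality gives $R^{2(l-1)}<4\cdot10^4\,nl^2$. So $l=O(\log n)$ and
$k=O(\sqrt n\log n)$.

Call $j$ \emph{discovered} at level $i$ once a rollout of $j$ on that level has
succeeded. Given the transcript at any time, the $\theta_{ji}$ are independent. An
undiscovered pair has shown only failures, so its posterior mean is at most
$\beta_i$. Each rollout therefore makes a discovery at level $i$ with probability
at most $a_i$. Define
\[
U_i=\frac{a_i}{\beta_i}\,\#\{j\text{ discovered at level }i\},\qquad
V_i=\frac{a_i}{\beta_i}\sum_{j\text{ undiscovered at level }i}
\theta_{ji}\min(1,k\wh_j).
\]
Then
\[
\E U_i\le\frac{na_i^2}{\beta_i},\qquad
\E[V_i\mid\mathcal H]\le ka_i(1-\wh_{\mathrm s}),\qquad
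\Var(V_i\mid\mathcal H)\le\frac{a_i}{\beta_i}\,ka_i .
\]
For $i\ge l$ we have $na_i^2/\beta_i\le10^{-4}R^{l-i}$ and $ka_i=R^{l-i}$. By the
inequalities of Markov and Chebyshev, each of the following fails with probability
at most $0.01$:
\[
U_l\le0.01,\qquad V_l\le1-\wh_{\mathrm s}+0.01,\qquad
\sum_{i>l}(U_i+V_i)\le0.001 .
\]
Suppose that all three hold, that $\mathcal G$ holds, and that
$\Delta_1(\wh)\ge1/10$. Explorer $j$ appears among $k$ draws with probability at
most $\min(1,k\wh_j)$. By (iii) and a union bound, the average pass@$k$ of $\wh$ on
level $i$ is at most $1.01(U_i+V_i)$. We compare with the base in three ranges.
\begin{itemize}
\item On level $l$, \eqref{eq:shortcut} bounds this average by
$1.01(1/3+0.02)<0.36$. The level contributes at most $-0.02D_l$ to $\Delta_k$.
\item The levels $i>l$ contribute at most $0.002D_l$, since $D_i\le D_l$.
\item On the easy prompt and the levels $i<l$, the contribution is at most the
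failure mass of the base. Since $D_i\le(l-i+1)^2D_l$, this is at most
$2^{-k}+\sum_{i<l}D_ie^{-0.49R^{l-i}}\le0.001D_l$.
\end{itemize}
So $\Delta_k(\wh)<0$. The excluded events have total probability at most $0.04$.
$\square$

\paragraph{(d) One learner crosses late.}
For $k\le R^L$, choose $l\in\{1,\dots,L\}$ with $R^{l-1}\le k\le R^l$. On a prompt
of level $l$ with base success $p$, the policy $w^\star$ from (a) improves pass@$k$
by
\[
(1-p)^k-(1-2p)^k\ge kp(1-2p)^{k-1}\ge\frac{0.49}{R}(1-1.02a_l)^{1/a_l}\ge\frac1{7R}.
\]
No prompt regresses, so $\Delta_k(w^\star)\ge D_l/(7R)$.

Hence there is an absolute $c_0\in(0,0.01]$ with the following property. For every
$K\le R^L$, the value $\eps=c_0/\log^2(2K)\le1/40$ makes Assumption \ref{ass:cover}
hold with $C=2$ and $d=(1/8,2\eps,\dots,2\eps)$. Theorem \ref{thm:upper} then gives
gain at least $1/10$ and $\Delta_k>0$ for all $k\le K$, using
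$O(K^2\log^6(2K))$ rollouts.

Take $K=\max(1,\lfloor\sqrt n/(A\log^3n)\rfloor)\le R^L$. The number of rollouts is
at most $n$ when $A$ and $n_0$ are large enough. $\square$

\section{Proof of Theorem \ref{thm:compress} (curve compression)}

\begin{lemma}[Calibration]
\label{lem:calib}
Let $J,J_1,\dots,J_B$ be independent with a common finitely supported law. Let
$X(J)\in\R^d$ and a Euclidean vector $\phi(J)$ have mean zero, with
$\|X(J)\|_1\le1$ and $\E\|\phi(J)\|^2\le1$. Let $c_l\ge0$ with $\sum_lc_l\le1$. Then
\[
\E\min_{\alpha\in[\frac12,\frac32]^B}
\Big\{\sum_lc_l\Big|\sum_i\alpha_iX_l(J_i)\Big|
+\frac1B\Big\|\sum_i\alpha_i\phi(J_i)\Big\|^2\Big\}\le32 .
\]
\end{lemma}

\begin{proof}
\emph{Duality.} Consider the mean-zero functions $h=\inner\xi X+\inner u\phi$, where
$|\xi_l|\le c_l$ and $u$ is arbitrary. Write $h_i=h(J_i)$. All suprema below are
over $(\xi,u)$. The expression in braces equals
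$\sup\{\sum_i\alpha_ih_i-\frac B4\|u\|^2\}$. The function inside this supremum is
affine in $\alpha$ and concave in $(\xi,u)$. By the minimax theorem, the minimum
over $\alpha$ is
\[
\Gamma=\sup\Big\{\sum_i\big(h_i-\tfrac12|h_i|\big)-\tfrac B4\|u\|^2\Big\}.
\]

\emph{Symmetrization.} Let $h_i'=h(J_i')$ for an independent copy of the sample.
Since $\E h_i'=0$, subtracting $\sum_ih_i'$ inside the supremum cannot lower its
mean. With $\chi(t)=t-|t|/4$,
\[
h_i-\tfrac12|h_i|-h_i'=\chi(h_i)-\chi(h_i')-\tfrac14\big(|h_i|+|h_i'|\big).
\]
Swapping $J_i$ and $J_i'$ reverses the sign of $\chi(h_i)-\chi(h_i')$ and preserves
the last term. So we may insert independent uniform signs $\sigma_i$ and split the
supremum in two:
\[
\E\Gamma\le2\,\E\sup\Big\{\sum_i\sigma_i\chi(h_i)
-\tfrac14\sum_i|h_i|-\tfrac B8\|u\|^2\Big\}.
\]

The function $\chi$ is $\frac54$-Lipschitz, so we may replace $\sigma_i\chi(h_i)$ by
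$\frac54\sigma_ih_i$, one index at a time. To see this, let $G$ collect the other
terms, and let tildes refer to a second choice of $(\xi,u)$. Then
\begin{align*}
\E_{\sigma_i}\sup\{\sigma_i\chi(h_i)+G\}
&=\tfrac12\sup\big\{\chi(h_i)-\chi(\tilde h_i)+G+\tilde G\big\}\\
&\le\tfrac12\sup\big\{\tfrac54|h_i-\tilde h_i|+G+\tilde G\big\}
=\E_{\sigma_i}\sup\big\{\tfrac54\sigma_ih_i+G\big\}.
\end{align*}

\emph{Noisy observation.} Condition on $J_1,\dots,J_B$. Let $W\in\R^d$ be independent
of the signs, with density proportional to $e^{-\|W\|_1/5}$. Put
\[
Y=W+\sum_i\sigma_iX(J_i),\qquad z_i=\E[\sigma_i\mid Y].
\]
Flipping one sign changes the likelihood of $Y$ by a factor of at most $e^{2/5}$.
Hence $|z_i|\le\tanh(1/5)\le1/5$, and
$\frac54\sigma_ih_i-\frac14|h_i|\le\frac54(\sigma_i-z_i)h_i$. Evaluating the
supremum gives
\[
\E\Gamma\le2\,\E\Big[\frac54\sum_lc_l\Big|\sum_i(\sigma_i-z_i)X_l(J_i)\Big|
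+\frac{25}{8B}\Big\|\sum_i(\sigma_i-z_i)\phi(J_i)\Big\|^2\Big].
\]
Now $\sum_i(\sigma_i-z_i)X(J_i)=\E[W\mid Y]-W$, and each coordinate of this vector
has mean absolute value at most $10$. The vector in the second term is
$\sum_i\sigma_i\phi(J_i)$ minus its conditional mean given $Y$. Its mean square is
at most $\E\sum_i\|\phi(J_i)\|^2\le B$. Thus $\E\Gamma\le2(12.5+3.125)<32$.
\end{proof}

Let $y_k(r)=k(1-r)^{k-1}$ be the derivative of $1-(1-r)^k$.

\begin{lemma}[One expansion for all budgets]
\label{lem:expand}
There are finitely many functions $e_l$ on $[0,1]$ and numbers $c_l>0$ such that
$\sum_l|e_l(r)|\le6$ for all $r$, $\sum_lc_l\le48K$, and every $y_k$ with $k\le K$
equals $\sum_l\xi_{kl}e_l$ for some coefficients $|\xi_{kl}|\le c_l$.
\end{lemma}

\begin{proof}
Let $b_0=2^{-\lceil\log_2K\rceil}\in(\frac1{2K},\frac1K]$. Partition $[0,1]$ into
$[0,b_0]$ and the intervals $(b/2,b]$ for dyadic $b$ with $b_0<b\le1$. Each function
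below is set to zero outside its interval, and $0\le i<K$.

On $[0,b_0]$ use the functions $(Kr/2)^i$, whose sum is at most $2$. By the binomial
theorem, the coefficients of $y_k$ are at most $K2^i/i!$ in absolute value. These
bounds sum to at most $8K$.

On $(b/2,b]$ use the functions $(5(b-r)/(3b))^i\le(5/6)^i$, whose sum is at most
$6$. Since $1-r=(1-b)+(b-r)$, we have the polynomial identity
$y_k(r)=\sum_i\gamma_i(b-r)^i$ with $\gamma_i\ge0$. Also $ry_k(r)\le1$, because it is
a binomial probability. Evaluating at $r=b/4$ gives $\gamma_i(3b/4)^i\le4/b$. The
coefficient of our $i$th function is therefore
$\gamma_i(3b/5)^i\le(4/b)(4/5)^i$. These bounds sum to at most $20/b$, and
$\sum_b20/b\le40K$.
\end{proof}

\paragraph{Proof of the theorem.}
Let $r_x=p_x(w)$. Prompts with $r_x=0$ are solved by no sampled strategy and can be
ignored. For $p\in[0,1]$ and $r\in(0,1]$,
\begin{equation}
\label{eq:taylor}
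0\le(1-p)^k-(1-r)^k+y_k(r)(p-r)\le k\,\frac{(p-r)^2}{r}.
\end{equation}
Indeed, the second derivative of $(1-p)^k$ is nonnegative and nonincreasing. So the
Taylor remainder divided by $(p-r)^2$ is largest at $p=0$, where the remainder is at
most $1-(1-r)^k\le kr$.

With the functions of Lemma \ref{lem:expand}, define
\[
X_l(j)=\tfrac16\,\E_x\big[(q_{xj}-r_x)e_l(r_x)\big],\qquad
\phi(j)=\Big(\frac{q_{xj}-r_x}{\sqrt{r_x}}\Big)_x\in L^2(\D).
\]
Both have mean zero under $J\sim w$. We have $\|X(j)\|_1\le1$, and
$\E\|\phi(J)\|^2\le1$ because $\Var(q_{xJ})\le r_x$.

Apply Lemma \ref{lem:calib} with the numbers $c_l/(48K)$. Let $\alpha$ be a
minimizer and $\Gamma$ the minimum. Put $v_i=\alpha_i/\sum_{i'}\alpha_{i'}$, which
lies in $[\frac1{3B},\frac3B]$. By \eqref{eq:taylor} and $\sum_i\alpha_i\ge B/2$,
every $k\le K$ satisfies
\[
\big|\Pass_k(v)-\Pass_k(w)\big|
\le6\sum_lc_l\Big|\sum_iv_iX_l(J_i)\Big|+K\Big\|\sum_iv_i\phi(J_i)\Big\|^2
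\le\frac{576K}{B}\,\Gamma .
\]
Taking expectations finishes the proof, since $576\cdot32<2\cdot10^4$. $\square$

\end{document}
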